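# Parallel Chains and the Gap of an Approximate Linear Programming Bound for the Metric Precedence-Constrained Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the precedence-constrained *traveling salesman problem* (TSP) on $n$ cities, with non-negative and possibly asymmetric costs that satisfy the triangle inequality, together with Toriello's *approximate linear programming* (ALP) bound for it. Let $r$ be the largest number such that the precedence order contains $r$ mutually incomparable chains of $r$ cities each. We prove that for every order, the bound's worst-case gap is at least $\Omega(r/\log(r+1))$ and at most $r^2n^{o(1)}$, and that neither exponent can be improved. The upper bound comes from a randomized polynomial-time rounding algorithm, and approximating the optimum within $r^{2-\varepsilon}$ is NP-hard. We also obtain a dichotomy. On every class of orders closed under deleting cities, either the ALP can be rounded with polylogarithmic loss, or the problem is NP-hard to approximate within $n^{1/2-\varepsilon}$.

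## 1 Introduction

Many routing and sequencing models require some tasks to be completed before others. How good can a tractable lower bound be under such requirements? Without them, the Held-Karp bound is within a constant factor of the optimal tour whenever costs satisfy the triangle inequality, even if they are asymmetric [21]. With them, it can be off by a factor linear in the number of cities: consider a single chain of cities that alternates between two locations.

The precedence-constrained TSP, also called the *sequential ordering problem*, has been studied extensively through cutting planes and flow formulations, e.g. [4, 5, 18]. Much less is known about worst-case guarantees. Charikar, Motwani, Raghavan and Silverstein [9] proved inapproximability results by relating it to the shortest common supersequence problem [7, 17], and gave algorithms for some special cases. For symmetric costs, Armbruster, Mnich and Nägele [3] obtained a ratio of $\ell+1/2+e^{-\ell}$ when the constraints form $\ell$ independent chains; see [1] for recent progress on a single chain. Two other cases are elementary. Orders of bounded width can be solved by dynamic programming, and orders of height $h$ can be approximated within $O(h)$ by touring one antichain at a time.

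Toriello [22, 23] derived a lower bound by restricting the value function of the TSP's dynamic program to be affine in the set of unvisited cities. He showed that this ALP bound equals the Held-Karp bound, and that it remains polynomially solvable under precedence constraints [23, Section 4.2]. The quality of the extended bound was left open. Our goal is to determine for which orders it is good, and whether any other efficient method is good on more of them.

Call chains *parallel* if no city of one is equal or comparable to a city of another. For non-negative costs satisfying the triangle inequality, we make three contributions:

i) If the order has no $w$ parallel chains of $h$ cities each, we round the ALP to a tour that costs at most $wh\,n^{o(1)}$ times the bound. For fixed $w$ and $h$ we reduce the loss to a polylogarithmic factor. Costs may be asymmetric.

ii) Conversely, *every* order that contains $r$ parallel chains of $r$ cities has symmetric 0-1 costs with gap $\Omega(r/\log(r+1))$. The product $wh$ in (i) is tight up to logarithmic factors. For asymmetric costs and $w=h$, no polynomial-time algorithm improves its exponent unless P = NP.

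iii) We classify the classes of orders that are closed under deleting cities. On each one, either the ALP's gap is polylogarithmic, or the problem with asymmetric costs is NP-hard to approximate within $n^{1/2-\varepsilon}$.

The positive side covers orders whose width and height are both unbounded. Examples are the interval orders, which have no two parallel chains of two cities [13], and more generally the orders without two long parallel chains studied in [8]. We are not aware of an earlier polylogarithmic guarantee for asymmetric costs, even on interval orders.

The proofs use several known ideas. The clustering in Section 3.1 is Seymour's directed region growing [20], applied hierarchically as in [6, 12]. Lemma 6 is a narrow cut argument in the spirit of [2, 15]. The random labels in Lemma 7 follow [10, 19], and Section 4 uses counting and product arguments of the kind known for supersequences [7, 17].

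Section 2 states the bound and puts it in compact form. Section 3 proves the upper bounds, Section 4 proves the lower bounds and the dichotomy, and Section 5 lists open questions.

## 2 Formulation and Preliminaries

An instance has cities $N=\{1,\dots,n\}$, a depot $0$, a partial order $\prec$ on $N$, and costs $c_{ij}$ on $V:=N\cup 0$. Throughout, costs are *metric*: they are non-negative, $c_{ii}=0$, and $c_{ij}\le c_{ik}+c_{kj}$ for all $i,j,k\in V$. We do not assume symmetry. A tour from the depot is feasible if it visits $i$ before $j$ whenever $i\prec j$, and $z^*$ is the least cost of a feasible tour.

An *$h$-chain* is a chain of $h$ cities. For $X\subseteq N$, let $\nu_h(X)$ be the largest number of parallel $h$-chains in $X$, and define

$$r:=\max\{h:\nu_h(N)\ge h\}.$$

A set of cities is *closed* if it contains all successors of its members. A triple $(i,j,U)$ with $i\neq j$ and $U\subseteq N\setminus\{i,j\}$ is *admissible* if $U$, $U\cup j$ and $U\cup\{i,j\}$ are closed. The ALP of [23, Section 4.2] is

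$$
\begin{aligned}
\max_{y,\pi}\ & y\\
\text{s.t. }& y-\pi_{i0}-\sum_{k\in N\setminus i}\pi_{ik}\le c_{0i}, && i\text{ minimal}\\
&\pi_{i0}-\pi_{j0}+\pi_{ij}+\sum_{k\in U}(\pi_{ik}-\pi_{jk})\le c_{ij}, && (i,j,U)\text{ admissible}\\
&\pi_{i0}\le c_{i0}, && i\text{ maximal.}
\end{aligned}\tag{1}
$$

Its value $z_{ALP}$ is at most $z^*$. The *gap* of an order is the supremum of $z^*/z_{ALP}$ over metric costs with $z_{ALP}>0$.

For an arc vector $f$ we write $c(f)=\sum_e c_ef_e$, and $f(F)=\sum_{e\in F}f_e$ for an arc set $F$. The arcs leaving and entering $S$ are $\delta^+(S)$ and $\delta^-(S)$. Consider the multi-commodity flow formulation of the TSP [24] with one additional class of constraints:

$$\min\ c(x)\tag{2a}$$
$$\text{s.t. } x(\delta^+(v))=x(\delta^-(v))=1,\qquad v\in V\tag{2b}$$
$$x^k\text{ is a unit flow from $0$ to $k$},\quad 0\le x^k\le x,\qquad k\in N\tag{2c}$$
$$x^k\le x^l,\qquad k\prec l.\tag{2d}$$

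For an actual tour, $x^k$ is the part traveled before reaching $k$.

**Lemma 1.** *The optimal value of (2) is $z_{ALP}$.*

*Proof.* The dual of (1) has non-negative variables $x_{0i}$, $x_{ij}^U$ and $x_{i0}$. Put

$$x_{ij}=\sum_U x_{ij}^U,\qquad x^k_{ij}=\sum_{U:\,k\in U\cup j}x_{ij}^U,\qquad x^k_{0i}=x_{0i},\qquad x^k_{i0}=0.\tag{3}$$

The dual constraints for $y$ and the $\pi_{i0}$ say that $x$ is a circulation with one unit leaving the depot. The constraint for $\pi_{ik}$ says that $x^k$ is conserved at $i\ne k$. This gives (2c). The flow $x^k$ equals $x$ on $\delta^-(k)$ and vanishes on $\delta^+(k)$, which gives (2b). Finally, (2d) holds because each $U\cup j$ is closed.

Conversely, take a solution of (2). By (2b), $x^k$ equals $x$ on $\delta^+(0)\cup\delta^-(k)$ and vanishes on $\delta^-(0)\cup\delta^+(k)$. If $k\prec l$, then (2d) and conservation imply that $x^l$ equals $x$ on $\delta^+(k)$ and that $x^k$ vanishes on $\delta^-(l)$. Hence $x_{0i}>0$ only for minimal $i$, and $x_{i0}>0$ only for maximal $i$.

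For $i,j\in N$ and $0\le\theta<x_{ij}$, the set $S_\theta=\{k:x^k_{ij}>\theta\}$ is closed. It contains $j$ and all successors of $i$, and it contains neither $i$ nor any predecessor of $j$. So $(i,j,S_\theta\setminus j)$ is admissible. Let $x^U_{ij}$ be the measure of $\{\theta:S_\theta=U\cup j\}$. Then (3) holds, and we have a dual solution of the same cost. □

We use (2d) through one consequence: if $u\prec v$, then $x^v-x^u$ is a *non-negative* unit flow from $u$ to $v$. We also need the following known result.

**Lemma 2** ([14, 16, 21])**.** *There is a constant $\kappa$ with the following property. Let $Y\subseteq V$, and let $y$ be a non-negative rational circulation with $y(\delta^+(S))\ge1$ for every set $S$ that separates two points of $Y$. Then a cycle through $Y$ of cost at most $\kappa\,c(y)$, ignoring precedence, can be found in polynomial time.*

Indeed, the splitting-off theorem for Eulerian digraphs [14, 16] removes the vertices outside $Y$ while preserving the connectivities within $Y$, and it does not increase the cost. The result is feasible for the Held-Karp relaxation on $Y$, which [21] rounds with constant loss.

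## 3 Rounding the Bound

Our main result is the following.

**Theorem 3.** *Suppose costs are metric, $n\ge3$, and the order has no $w$ parallel $h$-chains.*

*(a) A randomized algorithm finds, in expected polynomial time, a feasible tour of cost at most*
$$wh\cdot 2^{O(\sqrt{\log n\log\log n})}\,z_{ALP}.$$

*(b) A deterministic polynomial-time algorithm finds a feasible tour of cost at most*
$$O\big(h\,(2\log_2n+4)^{w-1}\log^7n\big)\,z_{ALP}.$$

*The implied constants and the running time bounds do not depend on $w$ or $h$.*

The algorithms use $h$ but not $w$, and one can try every $h$. We fix $h$ and write $\nu=\nu_h$. We also fix an optimal solution of (2), and let $z=z_{ALP}$. Since $x$ supports a unit flow between any two points, $c_{uv}\le z$ for all $u,v\in V$. We may therefore assume $z>0$.

Let $D\ge1$ and $K\ge2$ be integers with $K^D\ge n$, to be chosen later, and set

$$\Delta_\ell=zK^{\ell-D}\quad(\ell=0,\dots,D),\qquad \eta=\frac1{6D}.$$

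The algorithm arranges the points on a line along which $x$ seldom moves backward. It then measures time by the cost of the flows $x^u$, and cuts the cities into short time buckets. A bucket is served by tours of antichains and by single passes along the line, which call the algorithm recursively on smaller regions. The number of passes is controlled by $\nu$.

### 3.1 Clusters

The *diameter* of a set is the largest $c_{uv}$ among its points. We construct nested ordered partitions of $V$ into *clusters*. The only cluster of level $D$ is $V$. Each cluster of level $\ell\ge1$ is partitioned into an ordered list of *children* of level $\ell-1$. This places $V$ on a line in which every cluster is contiguous; the order within a cluster of level 0 is arbitrary.

Let $E(S)$ be the set of arcs with both ends in $S$. Let $B(C)$ be the set of arcs that go from a child of $C$ to an earlier child of $C$.

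**Lemma 4.** *In polynomial time we can construct clusters such that those of level $\ell$ have diameter at most $\Delta_\ell$, and for each $\ell\geq1$,*
$$\sum_{C\text{ of level }\ell}x(B(C))=O(\log^2n)\,z/\Delta_{\ell-1}.$$

*Proof.* Let $\Delta=\Delta_{\ell-1}$. Give each point $p$ a weight $\mu(p)$ equal to $z/(n+1)$ plus the cost of $x$ on the arcs incident to $p$, so that $\mu(V)=3z$.

Starting from the clusters of level $\ell$, repeatedly split any set $S$ that has points $u,v$ with $c_{uv}>\Delta$. The sets $\{p\in S:c_{up}\le\Delta/2\}$ and $\{p\in S:c_{pv}\le\Delta/2\}$ are disjoint, so one has at most $|S|/2$ points. Suppose it is the first; the other case follows by reversing all arcs and the line.

For $0\le\rho\le\Delta/2$, let $S_\rho=\{p\in S:c_{up}\le\rho\}$, and let $\xi(\rho)$ be the flow of $x$ from $S_\rho$ to $S\setminus S_\rho$. By the triangle inequality, the function
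$$\Phi(\rho)=\frac{z}{n+1}+\int_0^\rho\xi(s)\,ds$$
is at most $\min\{\mu(S_\rho),2z\}$. So $\ln\Phi$ increases by at most $\ln(2n+2)$ on $[0,\Delta/2]$, and some $\rho$ satisfies
$$\xi(\rho)\le\frac{2\ln(2n+2)}{\Delta}\,\mu(S_\rho).$$
Place $S_\rho$ after $S\setminus S_\rho$, and charge the backward flow $\xi(\rho)$ to the points of $S_\rho$ in proportion to $\mu$. A point is charged only when its set is at least halved, hence at most $\log_2(n+1)$ times. □

Define modified costs by $\hat c_e=\Delta_\ell$ if $e\in B(C)$ for a cluster $C$ of level $\ell$, and $\hat c_e=c_e$ otherwise. Then $\hat c\ge c$, and Lemma 4 gives

$$\Lambda:=\max\{K,\hat c(x)/z\}=O(DK\log^2n).\tag{4}$$

We write $\hat c_C(f)=\sum_{e\in E(C)}\hat c_ef_e$.

Call a non-negative arc vector $g$ *narrow at $C$* if $g(B(A))\le\eta$ for every proper ancestor $A$ of $C$. Suppose an arc crosses one of the two ends of $C$ in the backward direction. The lowest cluster $A$ containing both of its endpoints is a proper ancestor of $C$, and the arc belongs to $B(A)$. Since $C$ has at most $D$ proper ancestors,

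$$\text{if $g$ is narrow at $C$, it sends at most $1/6$ backward across either end of $C$.}\tag{5}$$

### 3.2 Tasks and Blocks

Add a least element $0$ and a greatest element $0'$ to the order, both located at the depot, with $x^0=0$ and $x^{0'}=x$.

A *task* of level $\ell\ge1$ consists of a cluster $C$ of that level, a non-empty set of cities $X\subseteq C$, and elements $a,b$ with $a\preceq u\preceq b$ for all $u\in X$. We require that the flow $g=x^b-x^a$ is narrow at $C$, and that the task's *weight* $W=\hat c_C(g)$ satisfies

$$\eta\Delta_\ell<W\le\Lambda\Delta_\ell.\tag{6}$$

To solve a task is to order $X$ consistently with $\prec$. The initial task is $(V,N,0,0')$, of weight $\hat c(x)$.

**Lemma 5.** *In a task of level $\ell$, we can find a path through any $Y\subseteq X$ of cost at most $\kappa(\Lambda+4)\Delta_\ell$, ignoring precedence.*

*Proof.* The net flow of $g$ across any cut is at most 1. By (5), at most $7/6$ enters $C$ from the left and at most $1/6$ enters from the right. Likewise, at most $4/3$ leaves $C$.

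Identify all points outside $C$ with one fixed point of $C$, and add a unit of flow from the image of $b$ to the image of $a$. The result is a circulation $y$ on $C$ with
$$c(y)\le W+(4/3+4/3+1)\Delta_\ell\le(\Lambda+4)\Delta_\ell.$$
For each $u\in X$ we have $x^u-x^a\le g$, so $y$ supports a unit flow from the image of $a$ to $u$. A circulation carries equal flow in both directions across each cut. Hence $y(\delta^+(S))\ge1$ whenever $S$ separates two cities of $X$, and Lemma 2 applies. □

Give each $u\in X$ the *time* $\tau(u)=\hat c_C(x^u-x^a)\in[0,W]$, which is non-decreasing along $\prec$. Partition $X$ into *buckets* by the value of $\lfloor\tau(u)/(\eta\Delta_\ell)\rfloor$, and take them in increasing order. Let $\rho(Q)$ be the difference between the largest and smallest times in a bucket $Q$. Using (6),

$$\rho(Q)\le\eta\Delta_\ell,\qquad\sum_Q\rho(Q)\le W,\qquad\text{and there are at most }\frac{2W}{\eta\Delta_\ell}\text{ buckets.}\tag{7}$$

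A *split* of a bucket $Q$ is an ordered partition of $Q$ into *blocks*, such that no city precedes a city of an earlier block. Each block must be one of two types:

- an antichain, which we order by Lemma 5;
- an *interval block*, that is, a set $Z$ together with $a',b'\in Q$ such that $a'\preceq u\preceq b'$ for all $u\in Z$.

Consider an interval block, and let $g'=x^{b'}-x^{a'}$. Then $g'\le g$ and $\hat c_C(g')\le\rho(Q)\le\eta\Delta_\ell$. Call a descendant $C'$ of $C$, of level $\ell'$, *heavy* if $\hat c_{C'}(g')>\eta\Delta_{\ell'}$. The cluster $C$ itself is not heavy. A *stop* is a descendant of $C$ that is heavy or has level 0, and has no heavy proper ancestor within $C$. The stops partition $C$. Let $C_1,\dots,C_s$ be those that meet $Z$, from left to right.

**Lemma 6.** *For an interval block $Z$, the following hold.*

*(i) No city of $Z\cap C_j$ precedes a city of $Z\cap C_i$ with $i<j$.*

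*(ii) For any cities $u_j\in Z\cap C_j$ and $u'_j\in Z\cap C_{j+1}$, we have $\sum_{j=1}^{s-1}c_{u_ju'_j}\le\Delta_\ell$.*

*(iii) If $C_j$ has positive level, then $(C_j,Z\cap C_j,a',b')$ is a task. The weights of these tasks sum to at most $\rho(Q)$.*

*Proof.* If a cluster $A$ of level $\ell'$ is not heavy, then $\Delta_{\ell'}\,g'(B(A))\le\hat c_A(g')\le\eta\Delta_{\ell'}$. Moreover, $g'\le g$ is narrow at $C$. So $g'$ is narrow at every stop.

A stop of level $\ell'\ge1$ is heavy and its parent is not, so its weight lies in $(\eta\Delta_{\ell'},\eta K\Delta_{\ell'}]$. The stops are disjoint, and (iii) follows.

If $u\prec v$ both belong to $Z\cup\{a',b'\}$, then $x^v-x^u\le g'$ is a unit flow from $u$ to $v$. By (5), $v$ cannot lie in an earlier stop than $u$. This proves (i), and shows that it extends to $a'$ and $b'$.

For (ii), fix $j$ and write $u=u_j$, $u'=u'_j$. Let $L$ be the set of all points up to and including $C_j$. Let $I_j$ be the part of the line from the beginning of $C_j$ to the end of $C_{j+1}$. We have just seen that $a'\in L$ and $b'\notin L$, so by (5),
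$$g'(\delta^+(L))=1+g'(\delta^-(L))\le7/6.$$

Decompose $x^{b'}-x^u\le g'$ into paths from $u$ to $b'$, discarding cycles, and end each path with its first arc in $\delta^+(L)$. A path that leaves $C_j$ before this arc crosses the left end of $C_j$ backward. The remaining paths therefore have total weight at least $5/6$.

Similarly, decompose $x^{u'}-x^{a'}\le g'$ into paths from $a'$ to $u'$, and begin each path with its last arc in $\delta^+(L)$. By (5) at the right end of $C_{j+1}$, paths of total weight at least $5/6$ visit no point beyond $C_{j+1}$.

On $\delta^+(L)$ the loads of both families are bounded by $g'$, so they overlap in weight at least $5/6+5/6-7/6=1/2$. Join the paths along their common arcs in $\delta^+(L)$. This gives paths from $u$ to $u'$ inside $I_j$, of total weight at least $1/2$. Their load is at most $g'$, because the initial and final parts lie on opposite sides of the cut. By the triangle inequality,
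$$c_{uu'}\le2\sum_{e\in E(I_j)}c_eg'_e.$$
Each arc lies in at most two of the sets $E(I_j)$. The sum in (ii) is thus at most $4\hat c_C(g')\le4\eta\Delta_\ell\le\Delta_\ell$. □

We order an interval block by visiting its stops from left to right. In a stop of positive level we solve the task from Lemma 6(iii) recursively. In a stop of level 0 we use any order consistent with $\prec$.

### 3.3 Splitting a Bucket

The next lemma is the only place where parallel chains enter. It concerns the order alone.

**Lemma 7.** *Let $Q\subseteq N$ and $\nu(Q)\le\nu$. There is an $R=O(\log^2n)$, depending only on $n$, such that the following hold.*

*(a) In expected polynomial time we can find a split of $Q$ with at most $R^2h(\nu+1)$ blocks, whose interval blocks satisfy $\sum_Z(\nu(Z)+1)\le2R^2\nu$.*

*(b) In polynomial time we can find a split of $Q$ with at most $3h2^\nu$ blocks. Its interval blocks form groups $j=0,\dots,\nu-1$, where group $j$ has at most $2^j$ blocks, each with $\nu(Z)\le\nu-j$.*

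*Proof.* We use repeatedly that a set whose longest chain has $k$ cities splits into $k$ antichains, consistently with $\prec$. All predecessors and successors below are taken within $Q$.

(a) Give the cities independent exponential priorities of mean 1. Let the *lower label* of $v$ be the city of highest priority among those $u\preceq v$. Let the *rank* of $v$ be the largest number of distinct lower labels on a chain ending at $v$. The priorities of the labels are non-decreasing along a chain. Hence the rank is non-decreasing along $\prec$, and it increases strictly whenever the label changes.

Let $p=\lceil5\ln n\rceil$ and $R=p\lceil3\ln n\rceil$. Consider a set $\{u:u\preceq v\}$ with more than $p$ cities. By memorylessness, its highest priority exceeds its $(p+1)$-th highest by at most 1 with probability $(1-1/e)^p$. Since
$$n(1-1/e)^p+n\cdot n^{-3}<1/2,$$
with probability at least $1/2$ this happens for no $v$, and all priorities are below $3\ln n$. In that event, the label's priority rises by more than 1 over any $p$ consecutive label changes on a chain, so all ranks are at most $R$. We repeat the experiment until the ranks are at most $R$. Only the order of the priorities matters, so a random permutation suffices.

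Do the same in the reversed order, obtaining *upper labels* and reverse ranks. A *phase* is a set of cities with the same rank and the same reverse rank. Order the at most $R^2$ phases by increasing rank, breaking ties by decreasing reverse rank. This is consistent with $\prec$.

Within a phase, group the cities into *classes* according to their two labels. Comparable cities in the same phase have the same labels, so different classes of a phase are mutually incomparable. Consequently, the values $\nu(Z)$ of the classes of a phase sum to at most $\nu$.

Each class that contains an $h$-chain becomes an interval block, with its labels as $a'$ and $b'$. The union of the other classes of the phase has no $h$-chain, and we split it into at most $h-1$ antichains. A phase thus has at most $h-1+\nu$ blocks, and its interval blocks satisfy $\sum_Z(\nu(Z)+1)\le2\nu$.

(b) If $Q$ has no $h$-chain, use at most $h-1$ antichains. Otherwise, choose a city $t$ such that the longest chain ending at $t$ has exactly $h$ cities. Let $F$ be such a chain, and let $a'$ be its least city. Define
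$$Q_1=\{u\in Q:u\preceq t\},\qquad Q'=\{u\in Q\setminus Q_1:u\succeq a'\},\qquad Q_2=Q\setminus(Q_1\cup Q').$$
The sequence $Q_1,Q_2,Q'$ is consistent with $\prec$, and $Q_1$ splits into $h$ antichains. Every city of $Q_2$ is incomparable with all of $F$, so $\nu(Q_2)\le\nu-1$.

If $Q'$ has no $h$-chain, split it into antichains. Otherwise, apply the same step to $Q'$ in the reversed order. This produces a city $b'$ and a consistent sequence $Q_3,Q_4,Q_5$ partitioning $Q'$. Here all cities of $Q_3$ satisfy $u\preceq b'$, we have $\nu(Q_4)\le\nu-1$, and $Q_5$ splits into $h$ antichains. Make $Q_3$ an interval block with $a'$ and $b'$. In both cases, split $Q_2$ recursively, and likewise $Q_4$ when it is defined. Empty sets are omitted.

Group $j$ consists of the interval blocks created at recursion depth $j$. The number of blocks satisfies $m(0)\le h-1$ and $m(\nu)\le2h+1+2m(\nu-1)$, so $m(\nu)\le3h2^\nu$. The recursive calls are on disjoint proper subsets, so the procedure takes polynomial time. □

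### 3.4 Proof of Theorem 3

We solve a task by forming its buckets, splitting them, and concatenating the orders of the blocks. By Lemma 6(i), the result is consistent with $\prec$. Tasks at the same recursion depth have disjoint city sets, and the depth is at most $D$, so the running time is as claimed.

Steps within a stop of level 0 cost at most $\Delta_0\le z/n$ each. These steps and the two arcs at the depot cost at most $3z$ in total. Define the *cost* of a task as the cost of all other steps between consecutive cities in its order.

Let $\sigma=\kappa(\Lambda+4)+2$ and $\gamma=2\sigma/\eta=O(D\Lambda)$. In a task of level $\ell$, the step into a block costs at most $\Delta_\ell$. By Lemmas 5 and 6(ii), each block costs at most $\sigma\Delta_\ell$, including this step but excluding its subtasks.

Suppose $\varphi(\nu,\ell)\geq0$ is non-decreasing in both arguments, and that every task of level $\ell'<\ell$ costs at most $\varphi(\nu(X'),\ell')$ times its weight, where $X'$ is its set of cities. By Lemma 6(iii), the subtasks of an interval block $Z\subseteq Q$ cost at most $\varphi(\nu(Z),\ell-1)\rho(Q)$. Let $m_Q$ be the number of blocks of $Q$. Using (7), a task of level $\ell$ satisfies

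$$\frac{\text{cost}}{W}\le\gamma\max_Q m_Q+\max_Q\sum_{Z\subseteq Q}\varphi(\nu(Z),\ell-1),\tag{8}$$

where the sum is over the interval blocks of $Q$. Tasks of level 1 have no subtasks, so (8) also covers the base case. Write $\nu=\nu(X)$.

*Part (a).* Use Lemma 7(a) and $\varphi(\nu,\ell)=\gamma h(\nu+1)(3R^2)^\ell$. The right-hand side of (8) is at most
$$\gamma R^2h(\nu+1)+2R^2\nu\,\gamma h(3R^2)^{\ell-1}\le\varphi(\nu,\ell),$$
which completes the induction. The initial task has $\nu\le w-1$ and weight at most $\Lambda z$. The tour therefore costs
$$O\big(wh\,D\Lambda^2(3R^2)^D\big)\,z.$$
Take $D=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ and $K=\lceil n^{1/D}\rceil$, and apply (4).

*Part (b).* Use Lemma 7(b) and $\varphi(\nu,\ell)=3\gamma h2^\nu(\ell+1)^\nu$. The right-hand side of (8) is at most
$$3\gamma h2^\nu+\sum_{j=0}^{\nu-1}2^j\cdot3\gamma h\,2^{\nu-j}\ell^{\nu-j}=3\gamma h2^\nu\sum_{k=0}^{\nu}\ell^k\le\varphi(\nu,\ell).$$
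The tour therefore costs $O\big(hD\Lambda^2(2D+2)^{w-1}\big)z$. Take $K=2$ and $D=\lceil\log_2n\rceil$, so that $\Lambda=O(\log^3n)$. □

## 4 Lower Bounds and a Dichotomy

We now show that parallel chains are a real obstruction, first for the ALP and then for all polynomial-time algorithms.

### 4.1 The Gap of the Bound

A *uniform* instance assigns the points of $V$ to locations, with cost 0 within a location and cost 1 otherwise. These costs are symmetric and metric. A *hub* is a city that is comparable to no other city.

**Lemma 8.** *Suppose $N$ consists of $q+1$ hubs and $q$ non-empty antichains, called colors. Place the hubs at the depot's location and each color at its own location. Then $z_{ALP}\le2q$.*

*Proof.* Choose a directed path through each color, and regard the depot as one more path. Set $x=1$ along the paths. Set $x=1/(q+1)$ on the arcs from each hub to the start of each path, and from the end of each path to each hub. This satisfies (2b) and costs $2q$.

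For a colored city $k$, let $x^k$ equal $x$ on the following arcs, and 0 elsewhere:

- the arcs leaving the depot;
- the arcs into, along and out of every color that contains a strict predecessor of $k$;
- the arcs into $k$'s own color, and along its path up to $k$.

Since $k$'s color contains no predecessor of $k$, this is a unit flow from 0 to $k$. It clearly satisfies (2d).

For a hub $k$, send $1/(q+1)$ from the depot to every hub. Every other hub divides its share equally among the $q$ colors, and each color carries $1/(q+1)$ to $k$. The claim follows from Lemma 1. □

In such an instance, delete the hubs from a tour and merge consecutive cities of the same color into *runs*. The tour costs at least the number of runs. The colors of the runs form a word that contains the color sequence of every chain of colored cities as a subsequence.

For $q\ge3$, there are $q$ permutations of $q$ letters whose common supersequences all have length at least
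$$s_q:=\lfloor q^2/(e^3\ln q)\rfloor+1.$$
To see this, let $L=s_q-1$. A fixed word of length $L$ contains a random permutation with probability at most $\binom Lq/q!\le(e^2L/q^2)^q\le e^{-q}$. Some word of length $L$ therefore contains $q$ independent random permutations with probability at most $q^Le^{-q^2}<1$.

**Theorem 9.** *(a) Every order has gap $\Omega(r/\log(r+1))$.*

*(b) For all $w,h\ge3$, there is an order on $O(w^2h^2)$ cities with no $w+1$ parallel $(h+1)$-chains whose gap is $\Omega(wh/(\log w\log h))$.*

*Both bounds hold with uniform costs.*

*Proof.* (a) We may assume $r\ge7$. Let $q=\lfloor(r-1)/2\rfloor$. The order contains a set $N_0$ consisting of $q$ parallel $q$-chains and $q+1$ cities that are hubs within $N_0$. Color the chains by the permutations above. On $N_0$, Lemma 8 gives $z_{ALP}\le2q$, while $z^*\ge s_q$.

It remains to add the other cities. Call $u\notin N_0$ *early* if it has no predecessor in $N_0$, and *late* if it has a predecessor but no successor in $N_0$. Place these cities at the depot's location. Any other $u\notin N_0$ has both predecessors and successors in $N_0$, and by transitivity they all lie in one of the chains. Attach $u$ to its last predecessor in that chain, and give it the same location. By shortcutting, we still have $z^*\ge s_q$.

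Fix a linear extension of $\prec$. In the solution of (2) on $N_0$, replace each city $k$ by a zero-cost path through $k$ and its attached cities, in this order. Replace the depot by a zero-cost path through the late cities, the depot and the early cities. These paths carry $x=1$. Define the flows as follows:

- for $u$ on the path of $k$, extend the image of $x^k$ along that path to $u$;
- for early $u$, use the path from the depot to $u$;
- for late $u$, use all of $x$ except the path from $u$ to the depot.

If $u\prec v$ lie on the paths of $k$ and $l$, then $k\preceq l$. When $k\prec l$, the flow $x^l$ sends a full unit through $k$, so its image saturates the path of $k$. Moreover, predecessors of early cities are early, and successors of late cities are late. Hence (2d) holds, and the cost is still $2q$.

(b) Use $wh$ colors, divided into $w$ groups of $h$. A *stage* for a group consists of $h$ parallel $h$-chains, colored by the above permutations of the group's colors. A *component* is a sequence of $w$ stages, one for each group, in which every city of a stage precedes every city of later stages. Take $w$ mutually incomparable components, whose groups follow the above permutations of $w$ letters, and add $wh+1$ hubs.

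An $(h+1)$-chain meets two stages of a component, so every city of that component is comparable to one of its cities. There are thus at most $w$ parallel $(h+1)$-chains. Every color is an antichain, so $z_{ALP}\le2wh$.

In a feasible tour, mark every $s_h$-th run of each group. Between its first and last city, a stage spans at least $s_h$ runs of its group, and hence a marked one. The groups of the marked runs therefore form a common supersequence of the $w$ permutations. It follows that $z^*\ge s_ws_h$. □

Taking $w=h=r+1$ in Theorem 3(a), we obtain the following.

**Corollary 10.** *For every order on $n\ge3$ cities, the gap under metric costs is at least $\Omega(r/\log(r+1))$ and at most $r^2\,2^{O(\sqrt{\log n\log\log n})}$.*

Both exponents are best possible. The order of Theorem 9(b) with $w=h=r$ has gap $\Omega(r^2/\log^2r)$. The order consisting of $r$ parallel $r$-chains has gap $O(r)$, by Lemma 2 applied to each of its $r$ levels.

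### 4.2 Hardness of Approximation

**Theorem 11.** *For every $\varepsilon>0$, the problem with asymmetric metric costs is NP-hard to approximate*

*(a) within $n^{1/2-\varepsilon}$, on disjoint unions of chains;*

*(b) within $r^{2-\varepsilon}$, on instances with $n\le r^{O(1)}$.*

*Proof.* For every $\delta>0$, it is NP-hard to decide whether a graph $G$ on $m$ vertices has chromatic number at most $m^\delta$ or at least $m^{1-\delta}$ [11, 25]. Call these the *low* and *high* cases. We may assume that $G$ has no isolated vertices.

In the high case, repeatedly delete independent sets of more than $2m^\delta$ vertices. There are at most $m^{1-\delta}/2$ deletions. So a set $V'$ of at least $m^{1-\delta}/2$ vertices remains, and its independent sets have at most $2m^\delta$ vertices.

Fix a large constant $t$. A *job* is a $t$-tuple $u$ of vertices, so there are $M=m^t$ jobs. Let $J=(V')^t$ and $\lambda=M^{1-2\delta}/(2\cdot4^t)$.

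A *sweep* is a sequence of *layers*, one for each pair $(s,e)$ with $s\le t$ and $e$ an edge of $G$. The two endpoints of $e$ are the *sides* of the layer. Job $u$ has a city in layer $(s,e)$, on side $u_s$, if $u_s\in e$. Each job has between 1 and $tm$ cities in a sweep.

(a) Concatenate $M$ sweeps, and order the cities of each job into a chain by layer. Put the depot in a layer of its own before all others. A step costs 0 if it goes to a later layer, or stays on one side of a layer. All other steps cost 1. These costs are metric, and $n\le tM^{2+1/t}$.

A *pass* is a maximal segment of the tour without a step of cost 1. The cost of a tour equals its number of passes, and a pass meets only one side of each layer.

In the low case, color the jobs coordinatewise with at most $M^\delta$ colors. One pass serves all jobs of a color, so $z^*\le M^\delta$.

In the high case, call a job *intact* in a sweep if its cities there lie in one pass. The jobs that are intact in the same pass form an independent set in each coordinate, so at most $(2m^\delta)^t$ of them belong to $J$. Therefore,

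$$\text{if half of the jobs in $J$ are intact in a sweep, they occupy at least $\lambda$ passes.}\tag{9}$$

If a tour has at most $M/2$ passes, each job fails to be intact in fewer than $M/2$ sweeps, so (9) applies to some sweep. Since $\lambda\le M/2$, we get $z^*\ge\lambda$ in either event. The ratio $\lambda/M^\delta$ exceeds $n^{1/2-\varepsilon}$ when $\delta$ is small and $t$ and $m$ are large.

(b) Concatenate $T=4M^2$ *rounds*, each consisting of a sweep followed by a *zone*. A zone has the layers and sides of the instance in (a), and it contains a separate copy of that instance's cities and order for each job. Within a job, the sweep cities and the copies are ordered in series, from left to right. Different jobs are incomparable.

Zero-cost steps are defined as before. Any other step costs $1/T$ if it stays within a zone, and 1 otherwise. These costs are again metric.

A chain of more than $tmM$ cities cannot lie in a single copy. As in Theorem 9(b), each job contains at most one member of a parallel family of such chains. Hence $M\le r\le tM^{1+1/t}$ and $n\le r^{O(1)}$.

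In the low case, use at most $M^\delta$ passes, each with at most $M^\delta$ steps of cost $1/T$ per zone. This gives $z^*\le2M^{2\delta}$.

In the high case, consider a tour of cost at most $M^2$, which has at most $T/4$ passes. Call a job intact in a round if all its cities in that round lie in one pass. Each job fails to be intact in fewer than $T/4$ rounds. So in at least $T/2$ rounds, half of the jobs in $J$ are intact. By (9), each of these rounds has at least $\lambda$ passes that serve a complete copy in its zone. By (a), each such pass pays at least $(\lambda-1)/T$ inside that zone. Thus $z^*\ge\lambda(\lambda-1)/2$, and this also holds if every tour costs more than $M^2$.

The ratio between the two cases is $\Omega(M^{2-6\delta})$, which exceeds $r^{2-\varepsilon}$ when $\delta$ is small and $t$ and $m$ are large. □

### 4.3 Classes of Orders

A class of orders is *hereditary* if it is closed under isomorphism and under deleting cities.

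**Corollary 12.** *Let $\mathcal P$ be a hereditary class, and let costs be metric and possibly asymmetric.*

*(a) If $\mathcal P$ omits some disjoint union of chains, then its orders have gap $(\log n)^{O(1)}$, and a deterministic polynomial-time algorithm achieves this ratio. The exponent depends on $\mathcal P$.*

*(b) Otherwise, $\mathcal P$ contains arbitrarily large orders with gap $\Omega(\sqrt n/\log n)$, and the problem on $\mathcal P$ is NP-hard to approximate within $n^{1/2-\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* Suppose $\mathcal P$ omits a disjoint union of at most $k$ chains with at most $k$ cities each. Then no member has $k$ parallel $k$-chains, and Theorem 3(b) applies. Otherwise, apply Theorem 9(a) to the order consisting of $r$ parallel $r$-chains, and apply Theorem 11(a). □

Unless P = NP, the ALP is therefore within a polylogarithmic factor of the optimum on every hereditary class on which any polynomial-time algorithm is. Table 1 collects some special cases.

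| Precedence order | Gap under metric costs | Source |
|---|---|---|
| Interval order | $O(\log^8n)$ | Theorem 3(b), $w=h=2$ |
| No two parallel $h$-chains | $O(h\log^8n)$ | Theorem 3(b), $w=2$ |
| Width at most $k$ | at most $k\,n^{o(1)}$ | Theorem 3(a), $h=1$ |
| No $w$ parallel $h$-chains | at most $wh\,n^{o(1)}$ | Theorem 3(a) |
| Contains $k\geq2$ parallel $k$-chains | $\Omega(k/\log k)$ | Theorem 9(a) |

Table 1: The gap of the ALP bound for several kinds of orders.

## 5 Conclusions

We have shown that, under metric costs and up to a factor $n^{o(1)}$, parallel chains are the only source of a large gap for the precedence-constrained ALP. They also mark the point at which polylogarithmic approximation becomes NP-hard on hereditary classes.

Our results place the gap of an individual order only between roughly $r$ and $r^2$, and the upper bound says nothing when $r$ is close to $\sqrt n$. A finer parameter might determine the gap of every order up to lower-order factors. One candidate is the least number of weak orders, meaning series of antichains, into which the cities can be partitioned.

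We also do not know whether the two parts of Theorem 3 can be combined into a bound of $wh\,(\log n)^{O(1)}$, or whether the gap is constant for fixed $w$ and $h$. Finally, the gap examples have symmetric costs but the hardness proofs do not, so the computational half of Corollary 12(b) remains open in the symmetric case.
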